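# A short existence proof for optimal water recirculation in the control of eutrophication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fernández, Martínez and Alvarez-Vázquez modelled the artificial recirculation of a waterbody as a state-constrained optimal control problem for coupled Smagorinsky, heat and eutrophication equations, and proved that it has a solution. We give a shorter, self-contained proof, made of three successive estimates and one passage to the limit. Under the original regularity hypotheses, we assume only that viscosities and diffusivities are positive and that the problem has a feasible point; both conditions are tacit in the original proof. Its smallness conditions and its fixed point argument are not needed. The same lemmas solve the eutrophication equations for any given solution of the thermo-hydrodynamic ones.

**Keywords** Optimal control · Existence of solutions · Artificial circulation · Eutrophication

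## 1 Introduction: The environmental problem

A lake that receives too many nutrients produces too much phytoplankton, and the decay of this biomass uses up the oxygen of the deep water. One remedy is to pump oxygen-rich water from collectors near the surface to injectors near the bottom. One then seeks the cheapest pumping schedule that keeps the oxygen level of the bottom layer within prescribed bounds.

After the preliminary study [9], Fernández, Martínez and Alvarez-Vázquez formulated this question as the control problem $(\mathcal P)$ below and proved that it has a solution [5, Theorem 3]. (A journal version is [6]; our comparisons and numbering refer to [5].) They estimate the five species of the model one at a time. They then apply Schauder's theorem on a set defined by ten radii, assuming that five constants in the estimates are smaller than $1$ [5, Theorem 2]. This assumption is used again to bound a minimizing sequence. The bounds for velocity and temperature come from two further papers [3, 4]. We know of no other proof.

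We prove that, for data as in [5] with positive viscosities and diffusivities, $(\mathcal P)$ has a solution whenever it has a feasible point (Theorem 2). We also solve the eutrophication system for any given thermo-hydrodynamic solution (Theorem 1). Neither proof uses a smallness condition or a result from [3–6]. The simplification comes from three observations.

- The injected values depend only on the past, through a smooth kernel. The pipes therefore contribute a Gronwall term, which need not be small, and one inequality covers the temperature and all the species.
- Truncating the temperature at the largest value injected so far bounds it independently of the interior velocity. This breaks the coupling between the two.
- Regarded as a function of the velocity and the pumping rates together, the Smagorinsky potential is a time-independent convex functional. It gives the velocity estimate, the limit equation and the continuity in time of the limit.

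The tools are classical. Truncation is Stampacchia's method [12], the convex analysis is that of Minty and Brezis [10, 1], and approximation by a delay is due to Tonelli [13]. The liftings and the two multipliers in Lemma 2 are essentially those of [3, 4], and the final step is the direct method, as in [5].

Section 2 recalls the model, Section 3 treats the state equations, and Section 4 proves the existence of an optimal control.

## 2 Mathematical formulation of the control problem

We recall the model of [5], writing $|S|$ for the area or volume of a set $S$.

### 2.1 The physical domain

Let $\Omega\subset\mathbb R^3$ be a bounded connected Lipschitz domain with outer normal $\mathbf n$, and let $Q=\Omega\times(0,T)$. The boundary is the disjoint union of the surface $\Gamma_S$, the collectors $\Gamma_C=\bigcup_{k=1}^N C^k$, the injectors $\Gamma_T=\bigcup_{k=1}^N T^k$ and a remainder $\Gamma_N$. The profiles $\varphi^k,\widetilde\varphi^k\in L^\infty(\partial\Omega)$ vanish outside $T^k$ and $C^k$, respectively, and have mean value $1$ on these sets.

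We assume that $\varphi^k$ is the trace of some $\psi^k\in H^1(\Omega)$, and that
$$\boldsymbol\phi^k=\big(\varphi^k/|T^k|-\widetilde\varphi^k/|C^k|\big)\,\mathbf n$$
is the trace of some $\mathbf Z^k\in W^{1,3}(\Omega)^3$. These assumptions hold in [5], where the boundary data are traces of $H^2(\Omega)$ functions. Every $L^3(\Omega)$ function of mean zero is the divergence of a field in $W^{1,3}_0(\Omega)^3$ [7, Theorem III.3.1]. As $\boldsymbol\phi^k$ has zero flux, we may therefore take $\nabla\cdot\mathbf Z^k=0$.

### 2.2 The control variable

The pumping rates range over
$$\mathcal U_{ad}=\{\mathbf g\in H^1(0,T)^N:\ \mathbf g(0)=\mathbf 0,\ \|g^k\|_{H^1(0,T)}\le c\ \text{ for all }k\},$$
where $c>0$ is arbitrary. We write $\mathbf Z\mathbf g=\sum_k g^k\mathbf Z^k$.

### 2.3 The thermo-hydrodynamic model

Let $e(\mathbf v)$ be the symmetric gradient, $D(e)=\nu|e|^2+\frac23\nu_{tur}|e|^3$ and $\Xi(\mathbf v)=D'(e(\mathbf v))$. The velocity and the temperature satisfy
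$$\begin{cases}\partial_t\mathbf v+\nabla\mathbf v\,\mathbf v-\operatorname{div}\Xi(\mathbf v)+\nabla\pi=\alpha^0(\theta-\theta^0)\mathbf a_g,\quad \nabla\cdot\mathbf v=0\quad\text{in }Q,\\ \mathbf v=\sum_k g^k\boldsymbol\phi^k\ \text{ on }\partial\Omega,\qquad \mathbf v(0)=\mathbf v^0,\end{cases}\tag{1}$$
$$\begin{cases}\partial_t\theta+\mathbf v\cdot\nabla\theta-K\Delta\theta=0\ \text{ in }Q,\qquad\theta(0)=\theta^0,\\ \theta=\sum_k a^k_\theta\varphi^k\ \text{ on }\Gamma_T,\qquad K\partial_{\mathbf n}\theta=q-b\theta-R\ \text{ on }\partial\Omega\setminus\Gamma_T.\end{cases}\tag{2}$$
Here $\alpha^0$ and $\mathbf a_g$ are constant. The pair $(b,q)$ equals $(b_1^N,b_1^N\theta_N)$ on $\Gamma_N$ and $(b_1^S,b_1^S\theta_S)$ on $\Gamma_S$, and vanishes elsewhere. The radiation term is $R=b_2^S(|\theta|^3\theta-T_r^4)$ on $\Gamma_S$, and $R=0$ elsewhere.

For a scalar field $y$, extended to negative times by its initial value, the $k$-th pipe delivers
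$$a_y^k(t)=\int_{-T}^T\rho_\epsilon(t-\epsilon-s)\,\frac1{|C^k|}\int_{C^k}y(s)\,d\gamma\,ds,\tag{3}$$
where $\rho_\epsilon$ is a fixed smooth function supported in $[-\epsilon,\epsilon]$.

### 2.4 The eutrophication model

The concentrations $\mathbf u=(u^1,\dots,u^5)$ of nutrient, phytoplankton, zooplankton, detritus and oxygen satisfy
$$\begin{cases}\partial_tu^i+\mathbf v\cdot\nabla u^i-\mu^i\Delta u^i=A^i(\mathbf x,t,\theta,\mathbf u)\ \text{ in }Q,\qquad u^i(0)=u^{0,i},\\ u^i=\sum_ka^k_{u^i}\varphi^k\ \text{ on }\Gamma_T,\qquad\partial_{\mathbf n}u^i=0\ \text{ on }\partial\Omega\setminus\Gamma_T.\end{cases}\tag{4}$$
In the model analyzed in [5], each $A^i$ is a finite sum of terms $(c_1+c_2(\theta-\theta^0))\,m\,u^j$. The coefficients $c_1,c_2$ lie in $L^\infty(Q)$, and $m$ is either $1$ or a quotient $u^l/(\kappa+|u^l|)$ with $\kappa>0$. We use only that $\mathbf A$ is measurable, continuous in $(\theta,\mathbf u)$, and satisfies
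$$|\mathbf A(\mathbf x,t,\theta,\mathbf u)|\le C\big(1+|\theta|+|\theta^0(\mathbf x)|\big)|\mathbf u|.\tag{5}$$

### 2.5 The optimal control problem

Fix a subdomain $\Omega_C\subset\Omega$ and bounds $\lambda^m,\lambda^M$. Problem $(\mathcal P)$ is to minimize
$$J(\mathbf g)=\frac12\int_0^T\big(|\mathbf g|^2+|\mathbf g'|^2\big)\,dt$$
over the controls $\mathbf g\in\mathcal U_{ad}$ and the associated solutions of (1), (2), (4) such that
$$\lambda^m\le\frac1{|\Omega_C|}\int_{\Omega_C}u^5(t)\,d\mathbf x\le\lambda^M\qquad\text{for all }t\in[0,T].\tag{6}$$

## 3 Mathematical analysis of the state equations

We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$ and $(\cdot,\cdot)$ for the integral of a product over $\Omega$. We abbreviate $L^r(0,T;B)$ to $L^r(B)$, and similarly for other spaces of functions of time. Set
$$\mathbf X=\{\mathbf z\in W_0^{1,3}(\Omega)^3:\nabla\cdot\mathbf z=0\},\qquad V=\{\eta\in H^1(\Omega):\eta|_{\Gamma_T}=0\},$$
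$$V_S=\{\eta\in V:\eta|_{\Gamma_S}\in L^5(\Gamma_S)\}.$$
The following hypotheses are in force from now on:

- $\nu,\nu_{tur},K,\mu^i,b_2^S>0$ and $b_1^N,b_1^S\ge0$;
- $\mathbf v^0\in\mathbf X$ and $\theta^0,u^{0,i}\in H^1(\Omega)$;
- $q\in L^2(\partial\Omega\times(0,T))$ and $T_r\in L^5(\Gamma_S\times(0,T))$.

They hold in [5], whose list of parameters reads $\mu^i\ge0$ but whose $H^1$ estimates require $\mu^i>0$. Constants $C$ depend only on the data and on $c$. In particular, $|\mathbf g(t)|\le C$ and $|\mathbf v\cdot\mathbf n|\le C$ for every admissible control.

We use four standard results.

**(a)** *Korn's inequality* [8, Chapter 5]: $\|\mathbf z\|_{W^{1,3}}\le C\|e(\mathbf z)\|_3$ for $\mathbf z\in\mathbf X$.

**(b)** *Ehrling's inequality*: for every $\delta>0$ and $\eta\in H^1(\Omega)$,
$$\|\eta\|_3^2+\|\eta\|^2_{L^2(\partial\Omega)}\le\delta\|\nabla\eta\|_2^2+C_\delta\|\eta\|_2^2.$$

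**(c)** *The Aubin–Lions lemma* [11, Corollary 4]. Let $B_0\subset B\subset B_1$ be Banach spaces, the first inclusion being compact. A set bounded in $L^2(B_0)\cap W^{1,1}(B_1)$ is relatively compact in $L^2(B)$. A set bounded in $L^\infty(B_0)\cap H^1(B_1)$ is relatively compact in $\mathcal C([0,T];B)$.

**(d)** *The chain rule* [1, Lemma 3.3]. Let $\Phi$ be proper, convex and lower semicontinuous on a Hilbert space $H$. If $x\in H^1(H)$, $f\in L^2(H)$ and $f(t)\in\partial\Phi(x(t))$ a.e., then $\Phi(x(\cdot))$ is absolutely continuous on $[0,T]$, with derivative $(f,x')_H$.

### 3.1 The concept of solution

We treat the temperature as a sixth species: $\mathbf y=(u^1,\dots,u^5,\theta)$, $\mu^6=K$ and $A^6=0$. We subtract the boundary values by writing
$$\mathbf v=\mathbf z+\mathbf Z\mathbf g,\qquad y^i=w^i+\zeta^i,\qquad\zeta^i=\sum_ka^k_{y^i}\,\psi^k.$$
Since $\psi^k$ vanishes on $\partial\Omega\setminus\Gamma_T$, we have $y^i=w^i$ there. So, for $s>0$, we may replace $y^i(s)$ by $w^i(s)$ in (3). Moreover, the kernel in (3) is smooth and vanishes for $s\ge t$.

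It follows that $w^i\mapsto\zeta^i$ is a continuous affine map from $L^2(\Gamma_C\times(0,T))$ to $\mathcal C^1([0,T];\operatorname{span}\{\psi^k\})$, that $\zeta^i(t)$ depends only on $w^i|_{(0,t)}$, and that
$$\|\zeta^i(t)\|_*+\|\partial_t\zeta^i(t)\|_*\le C\Big(1+\int_0^t\|w^i\|_{L^2(\Gamma_C)}\,ds\Big),\tag{7}$$
where $\|\cdot\|_*=\|\cdot\|_{H^1(\Omega)}+\|\cdot\|_{L^\infty(\partial\Omega)}$. In particular, $\zeta^i(0)$ is fixed by the data.

With $\delta_{i6}$ the Kronecker symbol, put
$$\mathbf P=\alpha^0(\theta-\theta^0)\mathbf a_g-\nabla\mathbf v\,\mathbf v-\partial_t\mathbf v,$$
$$\langle F^i,\eta\rangle=(A^i-\mathbf v\cdot\nabla y^i-\partial_t\zeta^i,\eta)-\mu^i(\nabla\zeta^i,\nabla\eta)+\delta_{i6}\int_{\partial\Omega}(q-b\theta)\eta\,d\gamma.$$

**Definition 1 (Solution of the state equations).** The triple $(\mathbf v,\theta,\mathbf u)$ is a *solution* associated with $\mathbf g\in\mathcal U_{ad}$ if it takes the prescribed initial values,

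- $\mathbf z\in\mathcal C([0,T];\mathbf X)\cap H^1(L^2(\Omega)^3)$,
- $w^i\in L^2(V)\cap H^1(V')$ for $i\le5$,
- $w^6\in L^2(V)\cap L^\infty(L^2(\Omega))\cap W^{1,5/4}(V_S')$, with trace in $L^5(\Gamma_S\times(0,T))$,

and, for a.e. $t$,
$$(\Xi(\mathbf v),e(\boldsymbol\eta))=(\mathbf P,\boldsymbol\eta)\qquad\forall\boldsymbol\eta\in\mathbf X,\tag{8}$$
$$\langle\partial_tw^i,\eta\rangle+\mu^i(\nabla w^i,\nabla\eta)=\langle F^i,\eta\rangle\qquad\forall\eta\in V,\ i\le5,\tag{9}$$
$$\langle\partial_tw^6,\eta\rangle+K(\nabla w^6,\nabla\eta)+\int_{\Gamma_S}R\eta\,d\gamma=\langle F^6,\eta\rangle\qquad\forall\eta\in V_S.\tag{10}$$
For $\tau\ge0$, a *$\tau$-solution* is defined by replacing $F^i(t)$ in (9) with $F^i(t-\tau)$, where $F^i=0$ at negative times.

Solutions are those of [5, Definition 1], after Green's formula has been applied to the lifting terms. As in the variational formulations there, time derivatives act on test functions that vanish on $\Gamma_T$. The delay serves only for Theorem 1. A reader interested only in Theorem 2 may take $\tau=0$ throughout.

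*Remark 1.* Each $w^i$ lies in $\mathcal C([0,T];L^2(\Omega))$, and $\frac d{dt}\|w^i\|_2^2=2\langle\partial_tw^i,w^i\rangle$. Also, if $|\theta|\le M$ on $\Gamma_T\times(0,t)$ for a constant $M$, then $p=\operatorname{sign}(\theta)(|\theta|-M)^+$ satisfies $\frac d{ds}\|p\|_2^2=2\langle\partial_s\theta,p\rangle$ on $(0,t)$.

The usual proof applies. Reflect at both ends of the time interval and mollify in time. This preserves the bound on $\Gamma_T$, and the identities hold for the mollified functions. These converge in $L^2(H^1(\Omega))$ and, for the temperature, in $L^5(L^5(\Gamma_S))$; their truncations converge at least weakly in the same spaces. By (9) and (10), their time derivatives converge strongly in $L^2(V')$, or in $L^2(V')+L^{5/4}(L^{5/4}(\Gamma_S))$ for the temperature. The first identity, applied to differences, gives convergence in $\mathcal C([0,T];L^2(\Omega))$, and both identities pass to the limit.

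### 3.2 A priori estimates

The next three lemmas concern an arbitrary $\tau$-solution, with constants independent of $\tau$ and of $\mathbf g\in\mathcal U_{ad}$.

**Lemma 1.** *We have $\|\theta(t)\|_2\le C$ for all $t\in[0,T]$.*

*Proof.* Let $M(t)=\max_{0\le s\le t}\|\zeta^6(s)\|_{L^\infty(\partial\Omega)}$. Fix $t$ and, on the time interval $(0,t)$, set
$$p=\operatorname{sign}(\theta)\,\big(|\theta|-M(t)\big)^+.$$
Then $p=0$ on $\Gamma_T$, so we may test (10) with $p$:
$$\frac12\frac d{ds}\|p\|_2^2+K\|\nabla p\|_2^2+(\mathbf v\cdot\nabla\theta,p)=\int_{\partial\Omega}(q-b\theta-R)\,p\,d\gamma.$$
Since $p\nabla\theta=\frac12\nabla(p^2)$, the convective term equals $\frac12\int_{\partial\Omega}(\mathbf v\cdot\mathbf n)p^2\,d\gamma$. Since $\theta p\ge0$ and $|p|\le|\theta|$, we have $-b\theta p\le0$ and, on $\Gamma_S$,
$$-Rp\le b_2^S(T_r^4-|\theta|^4)|p|\le b_2^S|T_r|^5.$$
Therefore
$$\frac12\frac d{ds}\|p\|_2^2+K\|\nabla p\|_2^2\le C\|p\|^2_{L^2(\partial\Omega)}+\|q\|^2_{L^2(\partial\Omega)}+b_2^S\|T_r\|^5_{L^5(\Gamma_S)}.$$
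As $\|p(0)\|_2\le\|\theta^0\|_2$, (b) and Gronwall's lemma give $\|p(t)\|_2^2+\int_0^t\|p\|_{H^1}^2\,ds\le C$, with $C$ independent of $t$ and $M(t)$. From $|\theta|\le M(t)+|p|$ we obtain
$$\|\theta(t)\|_2+\int_0^t\|\theta\|_{L^2(\Gamma_C)}\,ds\le C(1+M(t)).\tag{11}$$
By (7) and (11), $\|\partial_t\zeta^6(t)\|_{L^\infty(\partial\Omega)}\le C(1+M(t))$ for every $t$. Hence
$$M(t)\le M(0)+C\int_0^t(1+M)\,ds.$$
So $M\le C$ by Gronwall's lemma, and (11) completes the proof. ∎

For the velocity, let $H=L^2(\Omega)^3\times\mathbb R^N$ and define
$$\Phi(\mathbf z,\mathbf h)=\int_\Omega D\big(e(\mathbf z+\mathbf Z\mathbf h)\big)\,d\mathbf x\ \text{ if }\mathbf z\in\mathbf X,\qquad\Phi(\mathbf z,\mathbf h)=+\infty\ \text{ otherwise}.$$
This functional is convex, and it is continuous and Gâteaux differentiable on $\mathbf X\times\mathbb R^N$. By (a), a sequence that converges in $H$ with $\Phi$ bounded converges weakly in $\mathbf X\times\mathbb R^N$. So $\Phi$ is lower semicontinuous on $H$. By differentiability, (8) is equivalent to
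$$(\mathbf P,\boldsymbol\sigma)\in\partial\Phi(\mathbf z,\mathbf g)\quad\text{for some }\boldsymbol\sigma\in\mathbb R^N,\tag{12}$$
and then $\sigma^k=(\Xi(\mathbf v),e(\mathbf Z^k))$.

**Lemma 2.** *We have $\|\mathbf z\|_{L^\infty(\mathbf X)}+\|\partial_t\mathbf z\|_{L^2(Q)}\le C$.*

*Proof.* Put $E=1+\Phi(\mathbf z,\mathbf g)$. By (a), Lemma 1 and $\|\nabla\mathbf v\,\mathbf v\|_2\le\|\nabla\mathbf v\|_3\|\mathbf v\|_6$,
$$\|\mathbf z\|_{W^{1,3}}+\|\mathbf v\|_{W^{1,3}}\le CE^{1/3},\qquad|\boldsymbol\sigma|\le CE^{2/3},\qquad\|\mathbf P+\partial_t\mathbf z\|_2\le C(E^{2/3}+|\mathbf g'|).$$
The inclusion (12) gives $\Phi(\mathbf z,\mathbf g)\le\Phi(\mathbf 0,\mathbf g)+(\mathbf P,\mathbf z)$, where $\Phi(\mathbf 0,\mathbf g)\le C$. Since $(\nabla\mathbf z\,\mathbf v,\mathbf z)=0$, we have $|(\nabla\mathbf v\,\mathbf v,\mathbf z)|=|(\nabla(\mathbf Z\mathbf g)\,\mathbf v,\mathbf z)|\le CE^{2/3}$. Thus
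$$\frac12\frac d{dt}\|\mathbf z\|_2^2+E\le C(1+|\mathbf g'|)E^{1/3}+CE^{2/3}\le\frac12E+C(1+|\mathbf g'|^2),$$
and so $\int_0^TE\,dt\le C$.

Next, the regularity in Definition 1 allows us to apply (d) to (12):
$$E'=(\mathbf P,\partial_t\mathbf z)+\boldsymbol\sigma\cdot\mathbf g'\le-\frac12\|\partial_t\mathbf z\|_2^2+CE^{1/3}\cdot E+C|\mathbf g'|^2.$$
The coefficient $E^{1/3}$ is bounded in $L^1(0,T)$, and $E(0)=1+\Phi(\mathbf v^0,\mathbf 0)$. Gronwall's lemma bounds $E$, and integration then bounds $\partial_t\mathbf z$. ∎

**Lemma 3.** *Each $w^i$ is bounded in the spaces listed for it in Definition 1, and $\|\mathbf w(t)\|_2\le C$ for all $t$.*

*Proof.* Put $Y(t)=\|\mathbf w(t)\|_2^2+\int_0^t\|\mathbf w\|_{H^1}^2\,ds$. Test (9) and (10) with $w^i$ and add. On $\Gamma_S$ we have $Rw^6=R\theta\ge\frac45b_2^S(|\theta|^5-|T_r|^5)$, and the delay cannot increase $\int_0^t\|F^i\|_{V'}^2\,ds$. Hence
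$$Y(t)+\int_0^t\|\theta\|^5_{L^5(\Gamma_S)}\,ds\le C_1\Big(1+\int_0^tY\,ds+\int_0^t\|\mathbf F\|_{V'}^2\,ds\Big).\tag{13}$$

By (5) and Lemma 1, $|(A^i,\eta)|\le C\|\mathbf u\|_3\|\eta\|_6$. By Lemma 2,
$$|(\mathbf v\cdot\nabla y^i,\eta)|=\Big|\int_{\partial\Omega}(\mathbf v\cdot\mathbf n)y^i\eta\,d\gamma-(y^i\mathbf v,\nabla\eta)\Big|\le C\big(\|y^i\|_{L^2(\partial\Omega)}+\|y^i\|_3\big)\|\eta\|_{H^1}.$$
By (7), $\|\zeta^i\|_*^2+\|\partial_t\zeta^i\|_*^2\le C(1+Y)$. Writing $\mathbf y=\mathbf w+\boldsymbol\zeta$ and applying (b) to $\mathbf w$, we find for every $\delta>0$
$$\|\mathbf F\|_{V'}^2\le\delta\|\mathbf w\|_{H^1}^2+C_\delta\big(1+Y+\|q\|^2_{L^2(\partial\Omega)}\big).\tag{14}$$

Take $\delta=1/(2C_1)$ and insert (14) in (13). Gronwall's lemma bounds the left side of (13). Then $\mathbf F$ is bounded in $L^2(V')$ and $R$ in $L^{5/4}(\Gamma_S\times(0,T))$, so (9) and (10) bound the time derivatives. ∎

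### 3.3 Compactness and existence of solution

**Lemma 4.** *Let $(\mathbf v_n,\theta_n,\mathbf u_n)$ be $\tau_n$-solutions associated with $\mathbf g_n\in\mathcal U_{ad}$, where $\tau_n\ge0$ and $\tau_n\to0$. Then there is a solution $(\mathbf v,\theta,\mathbf u)$, associated with some $\mathbf g\in\mathcal U_{ad}$, such that along a subsequence:*

- *$\mathbf g_n\rightharpoonup\mathbf g$ in $H^1(0,T)^N$;*
- *$(\mathbf v_n,\theta_n,\mathbf u_n)\to(\mathbf v,\theta,\mathbf u)$ in $L^2(Q)$;*
- *$\mathbf u_n(t)\rightharpoonup\mathbf u(t)$ in $L^2(\Omega)^5$ for every $t\in[0,T]$.*

*Proof.* Choose a subsequence along which $\mathbf g_n$, $\mathbf z_n$ and $\mathbf w_n$ converge weakly, or weakly-$*$, in the spaces where they are bounded. Then $\mathbf g_n\to\mathbf g\in\mathcal U_{ad}$ uniformly. By (c) and (b), after a further extraction,
$$\mathbf z_n\to\mathbf z\ \text{ in }\mathcal C([0,T];L^6(\Omega)^3),\qquad\mathbf w_n\to\mathbf w\ \text{ in }L^2\text{ and a.e., on }Q\text{ and on }\partial\Omega\times(0,T).$$
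Consequently $\boldsymbol\zeta_n$ converges in $\mathcal C^1([0,T];H^1(\Omega)^6)$ to the lifting $\boldsymbol\zeta$ determined by $\mathbf w$.

Evaluation at time $t$ is continuous on $W^{1,5/4}(V_S')$, and $\|\mathbf w_n(t)\|_2\le C$. So $\mathbf y_n(t)\rightharpoonup\mathbf y(t)$ in $L^2(\Omega)^6$ for every $t$. In particular, the limit takes the prescribed initial values.

*The scalar equations.* The convective terms are products of a strongly and a weakly convergent factor, so
$$\mathbf v_n\cdot\nabla y_n^i\rightharpoonup\mathbf v\cdot\nabla y^i\ \text{ in }L^2(L^{3/2}(\Omega)),\qquad\nabla\mathbf v_n\mathbf v_n\rightharpoonup\nabla\mathbf v\,\mathbf v\ \text{ in }L^2(Q).$$
The reaction terms are bounded in $L^2(L^{3/2}(\Omega))$ by (5), and the radiation terms are bounded in $L^{5/4}(\Gamma_S\times(0,T))$. Both converge a.e., hence weakly. Thus $F_n^i\rightharpoonup F^i$ in $L^2(V')$. Since translations are continuous in $L^2(\mathbb R;V)$, also $F_n^i(\cdot-\tau_n)\rightharpoonup F^i$. This proves (9) and (10).

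*The momentum equation.* Put $x_n=(\mathbf z_n,\mathbf g_n)$ and $f_n=(\mathbf P_n,\boldsymbol\sigma_n)$. Then $x_n\to x=(\mathbf z,\mathbf g)$ in $\mathcal C([0,T];H)$. The $\boldsymbol\sigma_n$ are bounded, so along a subsequence $f_n\rightharpoonup f=(\mathbf P,\boldsymbol\sigma)$ in $L^2(H)$ for some $\boldsymbol\sigma$. For $\widehat x\in\mathbf X\times\mathbb R^N$ and any interval $I\subset(0,T)$, (12) gives
$$|I|\,\Phi(\widehat x)\ge\int_I\big[\Phi(x_n)+(f_n,\widehat x-x_n)_H\big]\,dt.$$
By Fatou's lemma, the same inequality holds for $x$ and $f$. Shrinking $I$ to a Lebesgue point of $\Phi(x)$, $f$ and $(f,x)_H$ shows that $f(t)\in\partial\Phi(x(t))$ a.e. This is (8).

*Continuity of the velocity.* The function $\mathbf z$ is bounded in $\mathbf X$ and continuous in $L^2(\Omega)^3$, so it is weakly continuous in $\mathbf X$. By (d), the function
$$\nu\|e(\mathbf v)\|_2^2+\tfrac23\nu_{tur}\|e(\mathbf v)\|_3^3$$
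is continuous on $[0,T]$. Both summands are lower semicontinuous, so both are continuous. The uniform convexity of $L^3$ then makes $e(\mathbf v)$ continuous in $L^3$, and (a) gives $\mathbf z\in\mathcal C([0,T];\mathbf X)$. ∎

**Theorem 1 (Solvability of the eutrophication system).** *Assume the hypotheses of this section. Let $\mathbf g\in\mathcal U_{ad}$, and let $(\mathbf v,\theta)$ solve (1)–(2), that is, satisfy the conditions on $\mathbf z$ and $w^6$ in Definition 1. Then there exists $\mathbf u$ such that $(\mathbf v,\theta,\mathbf u)$ is a solution.*

*Proof.* By Lions' theorem [2, Theorem 10.9], equation (9) with a prescribed right side in $L^2(V')$ and an initial value in $L^2(\Omega)$ has a unique solution in $L^2(V)\cap H^1(V')$.

Fix $\tau>0$. On $(0,\tau)$ the delayed right side is zero. Once $w^1,\dots,w^5$ are known on $(0,j\tau)$, they determine $F^i\in L^2(0,j\tau;V')$, and hence the delayed right side up to time $(j+1)\tau$. Finitely many steps thus produce a $\tau$-solution. Apply Lemma 4 with $\tau_n=1/n$ and with $(\mathbf g,\mathbf v,\theta)$ held fixed. ∎

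*Remark 2.* A solution $\mathbf u$, together with its collector averages, is a fixed point of the operator in [5, Theorem 2]. Theorem 1 therefore yields that fixed point without the five smallness conditions. As in [5], the pair $(\mathbf v,\theta)$ is taken as given. Its existence is the subject of [4] and is not used below.

## 4 Mathematical analysis of the optimal control problem

As in [5], we do not assume that the state is unique, and we minimize $J$ over
$$\mathcal U=\{(\mathbf v,\theta,\mathbf u,\mathbf g):\ \mathbf g\in\mathcal U_{ad},\ (\mathbf v,\theta,\mathbf u)\text{ is a solution associated with }\mathbf g,\text{ and (6) holds}\}.$$

**Theorem 2 (Existence of an optimal control).** *Assume the hypotheses of Section 3. If $\mathcal U\ne\emptyset$, then $(\mathcal P)$ has a solution.*

*Proof.* Take a minimizing sequence $(\mathbf v_n,\theta_n,\mathbf u_n,\mathbf g_n)\in\mathcal U$. Lemma 4, with $\tau_n=0$, gives a subsequence, a control $\mathbf g\in\mathcal U_{ad}$ and an associated solution $(\mathbf v,\theta,\mathbf u)$. Since $u_n^5(t)\rightharpoonup u^5(t)$ in $L^2(\Omega)$ for every $t$, the constraint (6) passes to the limit. Hence $(\mathbf v,\theta,\mathbf u,\mathbf g)\in\mathcal U$. Finally, $J$ is half the squared norm of $H^1(0,T)^N$, so
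$$J(\mathbf g)\le\liminf_{n\to\infty}J(\mathbf g_n)=\inf_{\mathcal U}J.\qquad∎$$

*Remark 3.* The condition $\mathcal U\neq\emptyset$ is absent from the statement of [5, Theorem 3], but the proof there uses it when it chooses a minimizing sequence. It cannot be removed: $\mathcal U$ is empty, for example, if the mean of $u^{0,5}$ over $\Omega_C$ lies outside $[\lambda^m,\lambda^M]$.
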